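# The Number of Columns in Low-Rank Optimization for Graph-Based Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**—Clustering programs over positive semidefinite stochastic matrices are commonly solved by writing $X=YY^T$ and increasing the number $p$ of columns of $Y$. This paper determines, up to logarithmic factors, the accuracy of the factorized problem for every $p$. For $k$ planted clusters of size $m$ and signal-to-noise ratio $\gamma$, the convex program is exact only when $\gamma$ exceeds $\min(k,m)$. Below that level, the global minimizer of the factorized problem remains exactly the planted partition until $p-k$ reaches $\gamma^2$. From then on, every $\gamma$ spare columns misplace the mass of one cluster, and the convex solution has rank nearly $n$. In particular, a rank-deficient global minimizer need not solve the convex program. For arbitrary linear costs and trace at most $\tau$, about $\min(\tau\sqrt n,n)$ columns are necessary and sufficient to approximate the convex optimum. The main tool is a covering bound for low-rank matrices with bounded row and column sums.

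**Index Terms**—Low-rank factorization, stochastic matrices, graph-based clustering, exact recovery, metric entropy.

## 1 INTRODUCTION

A partition of $n$ items into $k$ clusters can be encoded by the orthogonal projector onto the vectors that are constant on each cluster. This matrix is positive semidefinite (PSD), stochastic, and of rank $k$. Dropping the rank condition gives a convex relaxation of clustering.

Douik and Hassibi [1] solve this relaxation by Riemannian optimization over a factor $Y\in\mathbb R^{n\times p}$, and they ask which values of $p$ give a satisfactory solution. Their algorithms increase $p$ until a dual matrix is PSD or, more cheaply, until $Y$ loses rank. These tests do not predict how large $p$ must be, nor what is computed along the way.

The answer is that $p$ changes the statistical quality of the solution. Consider $k$ planted clusters of size $m$, with a signal-to-noise ratio $\gamma$ in the range $1\ll\gamma\ll\min(k,m)$, where recovery is possible but the convex program fails. With logarithmic factors suppressed, the global minimizer behaves as follows.

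| Spare columns $u=p-k$ | Misplaced mass, in units of one cluster |
|---|---|
| $u\ll\gamma^2$ | exactly $0$ |
| $\gamma^2\ll u\ll k\gamma$ | $u/\gamma$ |
| $u\gg k\gamma$ | $k$ |

### 1.1 Related Work

The factorization is due to Burer and Monteiro [2], and the rank-deficiency test is developed in [2], [3]. For generic costs, spurious points disappear once $p^2/2$ exceeds the number of independent active constraints [4], [5], and this is essentially optimal [6]. For stochastic matrices, the number of active constraints can be of order $n^2$.

Approximation guarantees at small rank are known for diagonal constraints [7]. Liu, Ma, and Zhang [8] extend them to off-diagonal inequalities, but their a priori bound requires $p$ to exceed the degree of the constraint graph, which is complete here. For correlation matrices and rotation-invariant random costs, the optimal rank and the rank-constrained value are found in [9].

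For clustering, the two ends of the range of $p$ are understood. Exact recovery by relaxations of the Peng–Wei type [10] is proved in [11], [12]. Chen and Xu [13] show that exhaustive search succeeds when $\gamma$ is of order $\log n$, which is optimal, whereas their convex program needs $\gamma$ of order $k+\log n$. Finer limits of semidefinite programs appear in [14], [15]. The works [16], [17] impose $Y\ge0$, which is more restrictive than $YY^T\ge0$. None of these results covers the intermediate values of $p$ in the problem of [1].

The covering bound below has two close relatives. Bourgain, Lindenstrauss, and Milman [18] cover the $\ell_1$ ball of a *fixed* subspace. Golovnev, Regev, and Weinstein [19] use sparse row and column bases to count low-rank matrices over finite fields. Here the subspace varies and sparsity is only approximate. The gap between convex and non-convex methods for simultaneously sparse and low-rank matrices was identified in [20].

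### 1.2 Contributions

Theorem 1 gives the upper and lower bounds summarized in the table. Corollary 1 deduces that the two stopping tests of [1] can disagree on typical instances. Theorem 4 determines the number of columns needed for the worst linear cost. These results rest on Theorems 2 and 3, which bound how much noise a low-rank matrix of small $\ell_1$ norm can fit.

Section 2 formulates the problem and states the recovery theorem. Section 3 develops the geometric bounds, and Section 4 applies them to planted clusters. Section 5 treats arbitrary costs, and Section 6 concludes.

## 2 CLUSTERING WITH LOW-RANK POSITIVE SEMIDEFINITE STOCHASTIC MATRICES

This section introduces the program and the data model, and then states the main result.

### 2.1 Problem Formulation

The factorized problem minimizes

$$g(X)=-\langle A,X\rangle+\lambda\operatorname{Tr}X+\tfrac12\|\Omega\odot X\|_F^2 \tag{1}$$

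over the set

$$\mathcal D_p=\{YY^T:\ Y\in\mathbb R^{n\times p},\ YY^T\ge0,\ YY^T\mathbf 1=\mathbf 1\}.$$

The case $p=n$ is the convex program. Here $\Omega$ is any zero-one matrix, possibly depending on $A$. If $\Omega$ marks the observed entries and $A$ vanishes elsewhere, then (1) is the clustering objective of [1, Section 6.1] up to a constant.

Let $S_1,\dots,S_k$ partition the $n=km$ items into clusters of size $m$, with indicator vectors $\mathbf 1_a$. The planted matrix is $P=\frac1m\sum_a\mathbf 1_a\mathbf 1_a^T$, and the data are

$$A=q\mathbf 1\mathbf 1^T+\mu mP+W .$$

The noise $W$ is symmetric, with independent entries on and above the diagonal that satisfy $\mathbb E\exp(xW_{ij})\le\exp(\sigma^2x^2/2)$ for all real $x$. This includes Gaussian similarities and dense block models with missing entries. The signal-to-noise ratio is

$$\gamma=\mu^2m/\sigma^2 .$$

Without noise and with $\Omega=0$, the matrix $P$ is the unique minimizer when $0<\lambda<\mu m$. Accordingly, assume throughout that

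$$\mu m\ge36,\qquad \mu m/3\le\lambda\le2\mu m/3. \tag{2}$$

The error of $X\in\mathcal D_n$ is its mass between different clusters, in units of one cluster:

$$e(X)=\frac1m\sum_a\ \sum_{i\in S_a,\ j\notin S_a}X_{ij}\in[0,k].$$

### 2.2 Notation and Terminology

Write $L=\log n$ and $J=\mathbf 1\mathbf 1^T$. The operator norm is $\|Z\|$, while $\|Z\|_1=\sum|Z_{ij}|$ and $\|Z\|_\infty=\max|Z_{ij}|$. The largest $\ell_1$ norm of a row or column of $Z$ is $\rho(Z)$.

For a set $\Gamma$ of index pairs, $Z_\Gamma$ agrees with $Z$ on $\Gamma$ and vanishes elsewhere. The subscripts "in" and "out" refer to the pairs within clusters and between clusters.

The letters $C,c$ denote positive constants that may change from line to line. They are absolute, except that in the lower bounds for planted clusters they may depend on the parameter $\nu$ below. The dimension $n$ is sufficiently large, and "with high probability" means with probability $1-O(n^{-2})$.

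### 2.3 Recovery Conditions for Every Number of Columns

**Theorem 1.** *Let $\gamma\ge CL^2$. With high probability, the following hold for all $p=k+u$ with $0\le u\le n-k$ and all global minimizers $X$ of $g$ on $\mathcal D_p$.*

*(a) If $u\le c\gamma^2/L^4$, or if $\gamma\ge C\min(k,mL)$, then $X=P$.*

*(b) In all cases, $e(X)\le\|X-P\|_1/m\le CL^2u/\gamma$.*

*Suppose in addition that $\gamma\le c\min(k,m/L)$, and that $\mathbb EW_{ij}^2\ge\nu\sigma^2$ for all pairs in different clusters, where $\nu>0$ is fixed. Then:*

*(c) If $u\ge C\gamma^2L$, then $e(X)\ge cL^{-4}\min(k,u/\gamma)$.*

*(d) Every minimizer of the convex program has rank at least $cn/L^3$ and differs from $P$.*

The proof is in Section 4. It establishes (a) and (b) for every $X\in\mathcal D_p$ with $g(X)\le g(P)$, so these parts remain valid under the additional constraint $\operatorname{Tr}X=k$. The second condition in (a) is the familiar regime of convex recovery and is included for comparison.

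**Corollary 1.** *Under all the assumptions of Theorem 1, let $k<p\le k+c\gamma^2/L^4$. With high probability, every globally optimal factor $Y\in\mathbb R^{n\times p}$ has rank $k<p$, and yet $YY^T$ does not solve the convex program.*

*Proof:* Part (a) gives $YY^T=P$, and part (d) shows that $P$ does not solve the convex program. $\square$

For $k=m=\sqrt n$, the rank deficiency can be of order $n/L^6$. The proof of the rank-deficiency test in [1, Theorem 2] takes the constraints to be independent and the multipliers to be unique. Independence fails at $P$: for $i,i'\in S_a$ and $j,j'\in S_b$, the gradient in $Y$ of $X_{ij}-X_{ij'}-X_{i'j}+X_{i'j'}$ vanishes. Corollary 1 shows that the conclusion of the test then fails too.

In this regime the cheaper test is nevertheless the more useful one, because it accepts the true clusters. By (d), the dual test cannot accept any factor with fewer than $cn/L^3$ columns.

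## 3 GEOMETRY OF LOW-RANK MATRICES WITH BOUNDED ROW AND COLUMN SUMS

Subsection 3.1 collects standard tools. Subsection 3.2 proves the covering bound, and Subsection 3.3 turns it into two inequalities for the noise.

### 3.1 Tools

The following facts can be found in [21], [22].

*Grothendieck's inequality.* If the vectors $x_i,y_j$ have norm at most one, then the matrix $(\langle x_i,y_j\rangle)$ is twice a convex combination of rank-one sign matrices.

*The Sudakov–Fernique inequality.* If one centered Gaussian process has smaller $L^2$ increments than another, then it has a smaller expected supremum.

*Talagrand's comparison inequality.* For a bounded set $\mathcal T\ni0$ of matrices, let $w(\mathcal T)=\mathbb E\sup_{D\in\mathcal T}\langle G,D\rangle$, where $G$ has independent standard normal entries. With probability at least $1-2\exp(-x^2)$,

$$\sup_{D\in\mathcal T}|\langle W,D\rangle|\le C\sigma\Big(w(\mathcal T)+x\sup_{D\in\mathcal T}\|D\|_F\Big). \tag{3}$$

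*Sub-Gaussian bounds.* For a fixed matrix $D$,

$$\mathbb P\big(|\langle W,D\rangle|>2\sigma\sqrt x\,\|D\|_F\big)\le2\exp(-x). \tag{4}$$

With high probability,

$$\|W\|\le C\sigma\sqrt n,\quad \|W\|_\infty\le C\sigma\sqrt L,\quad \|WP\|_\infty\le C\sigma\sqrt{L/m},\quad \|W_{\rm in}\|\le C\sigma\sqrt{mL}. \tag{5}$$

The last tool is a version of rank reduction by Gaussian sampling, as in [23].

**Lemma 1.** *Let $\Sigma\succeq0$ and $V$ be symmetric matrices of the same order, at most $n$, and let $r\ge L$ be an integer. There is a matrix $\widehat\Sigma\succeq0$ of rank at most $r$, with range contained in that of $\Sigma$, such that*

$$\langle V,\widehat\Sigma\rangle\ge\langle V,\Sigma\rangle,\qquad |\widehat\Sigma_{ij}-\Sigma_{ij}|\le C\sqrt{L\,\Sigma_{ii}\Sigma_{jj}/r}\quad\text{for all }i,j.$$

*Proof:* Let $\widehat\Sigma$ be the average of $yy^T$ over $r$ independent samples $y\sim N(0,\Sigma)$. By Bernstein's inequality, the entrywise bounds all hold with probability at least $0.99$.

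The variable $\zeta=\langle V,\widehat\Sigma-\Sigma\rangle$ is a linear combination of independent centered $\chi_1^2$ variables, so $\mathbb E\zeta^4\le15(\mathbb E\zeta^2)^2$. Hölder's inequality gives $\mathbb E\zeta_+=\frac12\mathbb E|\zeta|\ge\sqrt{\mathbb E\zeta^2/60}$. By Cauchy–Schwarz, $\mathbb P(\zeta\ge0)\ge1/60$. The two events therefore intersect. $\square$

### 3.2 Covering Numbers

Let $\mathcal F_r=\{Z\in\mathbb R^{n\times n}:\operatorname{rank}Z\le r,\ \rho(Z)\le1\}$. This set has order $rn$ free parameters, but its entropy in the entrywise norm depends on $n$ only through a logarithm.

**Theorem 2.** *For $\theta=1,\frac12,\frac14,\dots$, there is a set $\mathcal N_\theta\subset\mathcal F_r$ with $\log|\mathcal N_\theta|\le CrL/\theta$ such that every $Z\in\mathcal F_r$ is within $\theta$ of $\mathcal N_\theta$ in $\|\cdot\|_\infty$.*

*Proof:* The proof halves the radius repeatedly. Each step uses the following lemma, which combines Grothendieck's inequality with Maurey's sampling argument.

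**Lemma 2.** *The matrices of rank at most $2r$ whose rows and columns have squared Euclidean norm at most $2\theta$ can be covered by $\exp(CrL/\theta)$ balls of $\|\cdot\|_\infty$-radius $\theta/4$.*

*Proof:* It suffices to encode any such matrix $D$, to accuracy $\theta/4$, with $CrL/\theta$ bits. Let $\Pi$ and $\Pi'$ be the orthogonal projectors onto its column and row spaces. Put $\alpha_i=\Pi_{ii}$ and $\beta_j=\Pi'_{jj}$, so that each sequence sums to at most $2r$. With $\mathbf e_i$ the coordinate vectors,

$$D_{ij}=\langle D^T\mathbf e_i,\Pi'\mathbf e_j\rangle=\langle\Pi\mathbf e_i,D\mathbf e_j\rangle. \tag{6}$$

Hence $D_{ij}^2\le2\theta\min(\alpha_i,\beta_j)$. Rows with $\alpha_i<\theta/32$ and columns with $\beta_j<\theta/32$ can thus be replaced by zero. At most $64r/\theta$ rows and $64r/\theta$ columns remain. List them in decreasing order of $\alpha_i$ and $\beta_j$, at a cost of $CrL/\theta$ bits, and renumber them in that order.

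Partition the remaining entries into the rectangles

$$\{i<2N,\ N\le j<2N\}\quad\text{and}\quad\{N\le i<2N,\ j<N\},\qquad N=1,2,4,\dots$$

Consider a nonempty rectangle of the first kind. Column $N$ was retained, so the integer $b=\lceil32\beta_N/\theta\rceil$ is at most $64\beta_N/\theta$. The first factorization in (6) uses vectors of norm at most $\sqrt{2\theta}$ and $\sqrt{\beta_N}$, and the product of these bounds is at most $\theta\sqrt b/4$. By Grothendieck's inequality, this block of $D$ is the mean of a random rank-one matrix with entries $\pm\theta\sqrt b/2$.

Average $b\lceil24L\rceil$ independent copies. By Hoeffding's inequality, a given entry has error above $\theta/4$ with probability at most $2n^{-3}$. Some realization is therefore accurate in every entry. Recording $b$ in unary, together with the sign vectors, takes at most $CNbL\le CLN\beta_N/\theta$ bits.

Since $\beta$ is decreasing, the sum of $N\beta_N$ over powers of two is at most $2\sum_j\beta_j\le4r$. All rectangles of the first kind together cost $CrL/\theta$ bits. Those of the second kind are handled in the same way, using $\alpha$ and the second factorization in (6). $\square$

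Start from $\mathcal N_1=\{0\}$, and suppose that $\mathcal N_\theta$ has been constructed. For $Z\in\mathcal F_r$ with nearest point $Z'\in\mathcal N_\theta$, the difference $D=Z-Z'$ satisfies

$$\operatorname{rank}D\le2r,\qquad\rho(D)\le2,\qquad\|D\|_\infty\le\theta .$$

Its rows and columns thus have squared norm at most $2\theta$. By Lemma 2, the set $\mathcal F_r$ is covered by $|\mathcal N_\theta|\exp(CrL/\theta)$ balls of radius $\theta/4$. Choosing one point of $\mathcal F_r$ in each ball that meets it gives $\mathcal N_{\theta/2}$. Summing a geometric series completes the proof. $\square$

### 3.3 Correlation with the Noise

**Theorem 3.** *Fix a set $\Gamma$ of index pairs. With high probability, every $Z\in\mathbb R^{n\times n}$ satisfies*

$$|\langle W,Z_\Gamma\rangle|\le C\sigma L\sqrt{\operatorname{rank}(Z)\,\rho(Z)\,\|Z_\Gamma\|_1}, \tag{7}$$

*and every $Z\succeq0$ satisfies*

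$$|\langle W,Z\rangle|\le C\sigma L\,\operatorname{rank}(Z)^{1/4}\sqrt{\|Z\|_1\operatorname{Tr}Z}. \tag{8}$$

*Proof of (7):* By homogeneity, assume $\rho(Z)=1$, and let $r$ be the rank. Put $\theta_j=2^{-j}$ for $0\le j\le j_*=\lceil2\log_2n\rceil$. Take the point of $\mathcal N_{\theta_j}$ nearest to $Z$, and keep only those entries in $\Gamma$ whose absolute value exceeds $2\theta_j$. Call the result $T_j$.

Then $T_0=0$ and $\|T_j-Z_\Gamma\|_\infty\le3\theta_j$. Moreover, $T_j$ is supported on the set $\Gamma_j$ of pairs in $\Gamma$ where the entry of $Z$ exceeds $\theta_j$ in absolute value. These sets increase with $j$, so

$$\|T_j-T_{j-1}\|_F\le9\theta_j\sqrt{|\Gamma_j|}.$$

By Theorem 2, the difference $T_j-T_{j-1}$ belongs to a deterministic family of at most $\exp(CrL/\theta_j)$ matrices. Apply (4) with a union bound over these families and over $r$ and $j$. With high probability, for all $Z$,

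$$|\langle W,T_j-T_{j-1}\rangle|\le C\sigma\sqrt{rL\,\theta_j|\Gamma_j|}.$$

An entry $z$ contributes at most $2|z|$ to $\sum_j\theta_j|\Gamma_j|$. Summing over $j$ and applying Cauchy–Schwarz gives

$$|\langle W,T_{j_*}\rangle|\le C\sigma\sqrt{rLj_*\|Z_\Gamma\|_1}.$$

Each entry of the remainder $Z_\Gamma-T_{j_*}$ is bounded in absolute value both by $3n^{-2}$ and by that of the corresponding entry of $Z_\Gamma$. Its squared Frobenius norm is thus at most $3n^{-2}\|Z_\Gamma\|_1$. Since $\|W\|_F\le C\sigma n$, inequality (7) follows. $\square$

*Proof of (8):* Normalize $\operatorname{Tr}Z=1$. Let $r$ be the rank and let $s=\lceil\|Z\|_1\rceil$, so that $1\le s\le n$ and $s\le2\|Z\|_1$. With $h=s\sqrt r$, the goal is the bound $C\sigma L\sqrt h$. If $\sqrt r\ge s$, it follows from $|\langle W,Z\rangle|\le s\|W\|_\infty$. Assume therefore that $r\le h$.

At most $h$ rows of $Z$ have $\ell_1$ norm above $r^{-1/2}$. Let $E$ be the coordinate projector onto these rows, and let $F=I-E$. By symmetry of $W$,

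$$\langle W,Z\rangle=\langle W,FZF\rangle+\langle W,EZ(I+F)\rangle .$$

Since $\rho(FZF)\le r^{-1/2}$, inequality (7), with $\Gamma$ the set of all pairs, bounds the first term by $C\sigma L\sqrt h$.

For the second term, write $Z=\sum_jY_jY_j^T$, where $j$ runs over the powers of two up to $r$. The matrix $Y_j\in\mathbb R^{n\times j}$ accounts for the eigenvalues numbered $j,\dots,2j-1$ in decreasing order, and is padded with zeros if necessary. Thus $\|Y_j\|\le j^{-1/2}$. The second term equals $2\sum_j\langle W,U_jV_j^T\rangle$, where $U_j=EY_j$ and $V_j=\frac12(I+F)Y_j$. These factors lie in the deterministic sets of $n\times j$ matrices

$$\mathcal U=\{U:\ \|U\|\le j^{-1/2},\ U\text{ has at most }h\text{ nonzero rows}\},$$

$$\mathcal V=\{V:\ \|V\|\le j^{-1/2},\ VV^T\preceq Z'\text{ for some }Z'\text{ with }\operatorname{Tr}Z'\le1,\ \|Z'\|_1\le s\}.$$

For $V_j$, one can take $Z'=\frac14(I+F)Z(I+F)$.

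Let $\mathcal T_j=\{UV^T:U\in\mathcal U,V\in\mathcal V\}$. As in the proof of Chevet's inequality,

$$\|UV^T-U'V'^T\|_F^2\le\tfrac2j\big(\|U-U'\|_F^2+\|V-V'\|_F^2\big).$$

The Sudakov–Fernique inequality then gives $w(\mathcal T_j)\le\sqrt{2/j}\,(w(\mathcal U)+w(\mathcal V))$.

Let $G$ be an $n\times j$ standard Gaussian matrix. Its longest row has expected norm at most $C\sqrt{j+L}$, and $\|U\|_F\le1$ on $\mathcal U$. Hence $w(\mathcal U)\le C\sqrt{h(j+L)}$. For $V\in\mathcal V$,

$$\langle G,V\rangle^2\le j\|G^TV\|_F^2\le j\langle GG^T,Z'\rangle\le j\big(j+s\|GG^T-jI\|_\infty\big).$$

Bernstein's inequality gives $\mathbb E\|GG^T-jI\|_\infty\le CL\sqrt j$. Consequently,

$$w(\mathcal T_j)\le C\big(\sqrt h+\sqrt{hL/j}+\sqrt j+j^{1/4}\sqrt{sL}\big).$$

The sum of these bounds over $j$ is at most $CL\sqrt h$. Elements of $\mathcal T_j$ have Frobenius norm at most $j^{-1/2}$. Applying (3) with $x=\sqrt{6L}$ and taking a union bound over $r,s,j$ proves (8). $\square$

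## 4 RECOVERY AND OVERFITTING OF PLANTED CLUSTERS

This section proves Theorem 1. Subsection 4.1 isolates the part of $X$ that is carried by the spare columns. Subsection 4.2 bounds the noise that this part can fit, and Subsection 4.3 nearly attains the bound.

Throughout, assume that (5) and (8) hold, and that (7) holds both for the set of all pairs and for the pairs between clusters. For $X\in\mathcal D_n$, write

$$Q=I-P,\qquad\Delta=X-P,\qquad e=e(X),\qquad t=\operatorname{Tr}(QX),\qquad d=e+t .$$

### 4.1 The Part Carried by the Spare Columns

Every nearly intact cluster occupies one column. The next proposition removes those columns by a Schur complement.

**Proposition 1.** *Let $X\in\mathcal D_{k+u}$. Then $\|\Delta_{\rm in}\|_1\le3md$ and $\|\Delta\|_1\le4md$. Moreover, there is a matrix $Z\succeq0$ with*

$$\operatorname{rank}Z\le u+4e,\quad\operatorname{Tr}Z\le t,\quad\rho(Z)\le8,\quad\|Z_{\rm in}\|_1\le mt,\quad\|Z_{\rm out}\|_1\le12me,$$

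*such that $|\langle W,\Delta-Z\rangle|\le C\sigma L\sqrt m\,e$.*

*Proof:* Let $s_a$ be the mass of $X$ between $S_a$ and its complement, so that $\sum_as_a=me$. The vector $\Delta\mathbf 1_a$ is nonpositive on $S_a$, with sum $-s_a$, and nonnegative elsewhere, with sum $s_a$. Hence each of $\Delta P$, $P\Delta$, and $P\Delta P$ has $\ell_1$ norm $me$ within clusters and $me$ between clusters.

Use the standard decomposition

$$\Delta=QXQ+T,\qquad T=\Delta P+P\Delta-P\Delta P .$$

By (5),

$$|\langle W,T\rangle|\le6me\|WP\|_\infty\le C\sigma\sqrt{mL}\,e. \tag{9}$$

Every PSD matrix $M$ satisfies $\|M_{\rm in}\|_1\le m\operatorname{Tr}M$. Applied to $QXQ$, this gives $\|\Delta_{\rm in}\|_1\le mt+3me$. Together with $\|\Delta_{\rm out}\|_1=me$, it proves the bounds on $\Delta$. Also,

$$\|(QXQ)_{\rm out}\|_1\le4me,\qquad\rho(QXQ)\le4. \tag{10}$$

Call cluster $a$ *intact* if $s_a\le m/4$. At least $k-4e$ clusters are intact. Let $B$ have their indicators as columns, and let $K=B^TXB/m$. Then $\rho(I-K)\le1/2$, so $K$ is invertible and $\rho(K^{-1})\le2$.

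Write $X=YY^T$ with $k+u$ columns, and let $\Pi$ project orthogonally onto the range of $Y^TB$. Since $K$ is invertible, the rank of $\Pi$ is the number of intact clusters. Split

$$QXQ=Z+R,\qquad Z=QY(I-\Pi)Y^TQ,\qquad R=QY\Pi Y^TQ .$$

Both terms are PSD. The stated bounds on the rank, the trace, and $\|Z_{\rm in}\|_1$ follow.

With $f_a=QX\mathbf 1_a=Q\Delta\mathbf 1_a$,

$$R=\frac1m\sum_{a,b\text{ intact}}(K^{-1})_{ab}\,f_af_b^T .$$

Here $\|f_a\|_\infty\le1$ and $\|f_a\|_1\le4s_a\le m$. Also $\sum_a|f_a(i)|\le2$ for every $i$, because $X$ and $PX$ are stochastic. It follows that $\|R\|_1\le8me$ and $\rho(R)\le4$. With (10), this gives the remaining bounds on $Z$.

Finally, let $x=\max(\|f_a\|_1,\|f_b\|_1)$. The rank-one matrix $f_af_b^T$ has row and column sums at most $x$ in absolute value and $\ell_1$ norm at most $x^2$. By (7),

$$|f_a^TWf_b|\le C\sigma Lx^{3/2}\le C\sigma L\sqrt m\,(s_a+s_b).$$

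Summing gives $|\langle W,R\rangle|\le C\sigma L\sqrt m\,e$. Since $\Delta-Z=T+R$, inequality (9) completes the proof. $\square$

### 4.2 Recovery with Few Spare Columns

Define the normalized gain over the planted matrix by

$$\mathcal G(X)=\frac{g(P)-g(X)}{\sigma\sqrt m}.$$

*Proof of Theorem 1(a) and (b):* Note that $\langle J,\Delta\rangle=0$, $\langle P,\Delta\rangle=-e$, and $\operatorname{Tr}\Delta=t-e$. By convexity, the quadratic term of (1) changes by at least

$$\langle\Omega\odot P,\Delta\rangle\ge-\|\Delta_{\rm in}\|_1/m\ge-3d .$$

Using (2),

$$g(X)-g(P)\ge(\mu m-\lambda)e+\lambda t-3d-\langle W,\Delta\rangle\ge\tfrac14\mu md-\langle W,\Delta\rangle .$$

Take $Z$ from Proposition 1. The quantity $\langle W,Z\rangle/(\sigma\sqrt m)$ has four upper bounds:

- $CLd+CL\sqrt{ue}$, by (7) between clusters and the bound on $\|W_{\rm in}\|$;
- $CL(u+4e)^{1/4}d$, by (8);
- $C\sqrt k\,d$, by the bound on $\|W\|$;
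- $C\sqrt{mL}\,d$, by the bound on $\|W\|_\infty$.

Since $\gamma\ge CL^2$ with a large constant, all terms of order $Ld$ can be absorbed into the signal. Thus every $X\in\mathcal D_{k+u}$ satisfies

$$\mathcal G(X)\le-\frac{\sqrt\gamma}8\,d+C\min\Big\{L\sqrt{ue},\ L(u+4e)^{1/4}d,\ \sqrt k\,d,\ \sqrt{mL}\,d\Big\}. \tag{11}$$

Suppose that $\mathcal G(X)\ge0$ and $X\ne P$. Then $d>0$, because $\|\Delta\|_1\le4md$. The first bound in (11) gives $d\le CL^2u/\gamma$, which proves (b).

In particular $e\le Cu$, so the second bound forces $u\ge c\gamma^2/L^4$. The last two force $\gamma\le C\min(k,mL)$. After adjusting the constants, this proves (a). $\square$

### 4.3 Overfitting with Many Spare Columns

The construction below dissolves $\ell$ clusters and fits the noise on their union with $r$ columns. Primal points built from the noise also underlie the converse results for convex programs in [14].

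**Proposition 2.** *Assume the variance condition of Theorem 1, $\gamma\ge L^2$, and $m\ge\gamma L$. There is a constant $C_1\ge2$ such that the following holds with high probability. For all integers $\ell,r$ with*

$$C_1\gamma\le\ell\le k,\qquad C_1\gamma\ell L\le r\le\ell m,$$

*some $X\in\mathcal D_{k+r}$ has $\mathcal G(X)\ge c\sqrt{\ell r/L}$.*

*Proof:* Let $S$ be the union of the first $\ell$ clusters, let $N=\ell m\ge L^3$, and let $V$ be the principal submatrix of $W$ on $S$. At least half of its entries lie between clusters. The sub-Gaussian norm bound and Bernstein's inequality give, with high probability and for all $\ell\ge2$,

$$\|V\|\le\kappa:=C\sigma\sqrt N,\qquad\|V\|_F\ge c\sigma N .$$

Let $H=I-J/N$ and $\Sigma=H(I+V/\kappa)H$. Then $0\preceq\Sigma\preceq2I$ and $\Sigma\mathbf 1=0$. Every entry of $\Sigma$ is at least

$$-1/N-4\|V\|_\infty/\kappa\ge-C\sqrt{L/N}.$$

The matrix $V-HVH$ has rank at most two and norm at most $2\kappa$, so $\|HVH\|_F\ge c\sigma N$. Also $|\operatorname{Tr}(HVH)|\le2N\|V\|_\infty$. Therefore

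$$\langle V,\Sigma\rangle=\operatorname{Tr}(HVH)+\|HVH\|_F^2/\kappa\ge c\sigma N^{3/2}.$$

Apply Lemma 1. Since $L\le r\le N$, the matrix $\widehat\Sigma$ has diagonal entries at most $C$ and all entries at least $-\delta$, where $\delta=C\sqrt{L/r}$. Hence

$$X_S=\frac1N\big(J+\widehat\Sigma/\delta\big)$$

is PSD and stochastic, with rank at most $r+1$ and trace at most $1+C/\delta$. Let $X$ equal $X_S$ on $S\times S$ and agree with $P$ elsewhere. Then $X\in\mathcal D_{k+r}$.

The term $\widehat\Sigma/(\delta N)$ contributes at least $c\sigma\sqrt N/\delta$ to $\langle W,\Delta\rangle$. The rest of $\Delta$ is constant on blocks and contributes at most $2N\|WP\|_\infty\le C\sigma\ell\sqrt{mL}$ in absolute value.

The signal, trace, and quadratic terms of $g$ increase by at most $C\mu m(\ell+1/\delta)$ in total, because $e\le\ell$ and $\|X_S\|_F^2\le\operatorname{Tr}X_S$. Thus

$$\mathcal G(X)\ge c\sqrt\ell/\delta-C\sqrt\gamma\,(\ell+1/\delta).$$

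The conditions on $\ell$ and $r$ bound the negative term by $CC_1^{-1/2}\sqrt{\ell r/L}$. A sufficiently large $C_1$ gives the claim. $\square$

*Proof of Theorem 1(c) and (d):* Choose the constants of the theorem so that $k\ge C_1\gamma$, $m\ge2C_1\gamma L$, and, in (c), $u\ge2C_1^2\gamma^2L$. Take

$$r=u,\qquad\ell=\min\Big(k,\Big\lfloor\frac u{C_1\gamma L}\Big\rfloor\Big).$$

If $\ell=k$, then $\ell m=n\ge u$. Otherwise, $\ell m\ge um/(2C_1\gamma L)\ge u$. The other conditions of Proposition 2 are immediate. By that proposition and (11), a minimizer $X$ on $\mathcal D_{k+u}$ satisfies

$$c\sqrt{\ell u/L}\le\mathcal G(X)\le CL\sqrt{u\,e(X)} .$$

Hence $e(X)\ge c\ell/L^3$, which proves (c).

For (d), apply Proposition 2 with $\ell=k$ and $r=n-k\ge n/2$. A convex minimizer $X$ then has $\mathcal G(X)\ge c\sqrt{kn/L}>0$, so $X\ne P$. It belongs to $\mathcal D_{k+u'}$ with $u'=\max(\operatorname{rank}X-k,0)$. Since $e\le k$, inequality (11) gives $\mathcal G(X)\le CL\sqrt{u'k}$. Thus $u'\ge cn/L^3$. $\square$

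## 5 THE NUMBER OF COLUMNS FOR ARBITRARY COSTS

This section drops the planted model and asks how many columns are needed to approximate the convex optimum. Fix a trace budget $\tau\ge2$, which plays the role of the number of clusters. For a symmetric matrix $A$, let

$$v_p=\max\{\langle A,X\rangle:\ X\in\mathcal D_p,\ \operatorname{Tr}X\le\tau\},$$

and let $v_{\min}$ be the corresponding minimum over $\mathcal D_n$.

**Theorem 4.** *For every $A$ and every $1\le p\le n$,*

$$v_n-v_p\le C\,\frac{\tau\sqrt{nL}}p\,(v_n-v_{\min}).$$

*Conversely, there is a matrix $A$ such that $v_n-v_p\ge(v_n-v_{\min})/32>0$ for all $p\le c\min(\tau\sqrt n,n)/L^3$.*

*Proof:* Let $H=I-J/n$. For the upper bound, assume $p\ge\tau\sqrt{nL}$, since the claim is otherwise trivial. Replacing $A$ by $HAH$ shifts all values by the same constant. One may therefore assume $A\mathbf 1=0$, so that $v_{\min}\le0\le v_p$.

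Write a maximizer $X$ for $v_n$ as a Gram matrix, and let $h=\lfloor p/2\rfloor-1$. Project its vectors onto the span of the $h$ longest ones and onto the orthogonal complement. This gives $X=X_1+X_2$, with both terms PSD and $\operatorname{rank}X_1\le h$. The vector $b$ with $b_i=\sqrt{(X_2)_{ii}}$ satisfies

$$\|b\|_\infty\le\sqrt{\tau/h},\qquad\|b\|_1\le\sqrt{n\tau}.$$

Apply Lemma 1 to $X_2$ with cost $A$ and rank $h$. Let $\delta=C\sqrt{L/h}$ be its relative error, and put

$$M=X_1+\widehat X_2+\delta bb^T,\qquad\epsilon=2\delta\tau\sqrt{n/h}.$$

Entrywise, $X\le M\le X+2\delta bb^T$. The row sums of $M$ thus lie in $[1,1+\epsilon]$, and the entries of $HMH$ are at least $-(1+2\epsilon)/n$. Moreover,

$$\operatorname{Tr}(HMH)\le\tau(1+2\delta)-1\le(\tau-1)(1+2\epsilon).$$

Hence $J/n+HMH/(1+2\epsilon)$ is feasible for $v_p$.

Let $x=b\sqrt{2\delta/\epsilon}$. Since $x\ge0$ and $\|x\|_\infty\|x\|_1\le1$, the entries of $Hxx^TH$ are at least $-1/n$. So $J/n+Hxx^TH$ lies in $\mathcal D_2$, where all traces are at most two. This gives $x^TAx\ge v_{\min}$, and therefore

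$$(1+2\epsilon)v_p\ge\langle A,M\rangle\ge v_n+\tfrac\epsilon2v_{\min}.$$

It follows that $v_n-v_p\le2\epsilon(v_n-v_{\min})$, as claimed.

For the converse, let $h=\lfloor\min(\tau\sqrt n,n)/(8L)\rfloor$. Let $B$ be an $h\times(n-h)$ matrix of independent uniform signs, and set

$$A=\begin{pmatrix}0&B\\B^T&0\end{pmatrix},\qquad Z=\begin{pmatrix}\sqrt n\,I&B\\B^T&B^TB/\sqrt n\end{pmatrix}\succeq0 .$$

By Theorem 3 and the inequalities of Hoeffding and Markov, some choice of $B$ has the following three properties:

- inequality (7) holds for $W=A$ and $\sigma=1$, with $\Gamma$ the support of $A$;
- all off-diagonal entries of $Z$ lie in $[-1,1]$;
- $\|A\mathbf 1\|_2\le3\sqrt{hn}$.

Every $X\in\mathcal D_n$ has $\|X_\Gamma\|_1\le2h$. Thus $v_n-v_{\min}\le4h$, and (7) gives $v_p\le CL\sqrt{ph}$.

The row means of $Z$ lie in $[-1,2]$ and its overall mean is nonnegative, so $HZH\ge-5$ entrywise. Also $\operatorname{Tr}Z\le2h\sqrt n$. Hence $X=(J+HZH/5)/n$ is feasible for $v_n$. Expanding $H$ and using $\langle A,Z\rangle=2h(n-h)$ gives

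$$v_n\ge\frac{2h(n-h)}{5n}-C\sqrt h\ge\frac h4 .$$

For $p\le ch/L^2$ one has $v_p\le h/8$, which completes the proof. $\square$

## 6 CONCLUSION

The number of columns interpolates between exhaustive search and convex relaxation. Up to logarithmic factors, exact recovery with $p$ columns requires a signal-to-noise ratio of $\min(\sqrt{p-k+1},\,k,\,m)$. Between the statistical limit and this threshold, the misplaced mass is that of $\min(k,(p-k)/\gamma)$ clusters. In that regime, adding columns until the convex program is solved discards a correct answer.

The bounds leave logarithmic gaps, and they assume equal cluster sizes and sub-Gaussian noise. They concern global minimizers and do not assert that a local method finds one. Indeed, when $k$ is a power of $n$ below $\sqrt n$, an efficient global solver for $k\le p\le k^{2-\varepsilon}$ would recover clusters well below the Kesten–Stigum threshold $\gamma\asymp k$. The low-degree lower bounds of [24] are evidence that no such solver exists.
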